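\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\textbf{A worst-case relaxed maximum principle for G-stochastic systems with controlled jumps of finite activity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study relaxed control of a G-stochastic differential equation with jumps of finite activity, when both the volatility and the jump measure are uncertain. The control ranges over a compact set and enters every coefficient of the equation except the diffusion coefficient. The data are bounded and continuous, and so are their first derivatives in the state. We prove that every optimal relaxed control, assumed only predictable, minimizes a Hamiltonian asymptotically along a sequence of nearly worst-case measures. If the control is quasi-continuous, the minimum condition holds pointwise under one worst-case measure. The jump part of the Hamiltonian is an increment of the robust value function. When the derivatives are Lipschitz, $\varepsilon$-optimal controls satisfy the condition up to an error of the sharp order $\sqrt{\varepsilon}$. The proof rests on a reduction to a dominated family of measures with the same value. Examples show that a worst-case measure need not exist, and that two earlier forms of the jump term fail in this setting.
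\end{abstract}

\section{Introduction}

The systems studied here are driven by a $G$-Brownian motion $B$ and a jump measure $N$ of finite activity. They start from a given point $x_0\in\R^n$ and have the form
\begin{equation}\label{sde}
dx_t=b(t,x_t,u_t)dt+\sigma(t,x_t)dB_t+\gamma(t,x_t,u_t)d\langle B\rangle_t+\int_\Gamma f(t,x_{t-},\theta,u_t)N(dt,d\theta).
\end{equation}
The control $u$ takes values in a compact set $A$, which need not be convex. The law of the noise is only known to lie in a family $\cP$, in general not dominated. Under $P\in\cP$, the volatility $\pi_t=d\langle B\rangle_t/dt$ and the jump intensity $\nu^P_t(d\theta)$ stay in given convex compact sets. The controller minimizes
\[
J(u)=\sup_{P\in\cP}J^P(u),\qquad J^P(u)=\E^P\Big[g(x_T)+\int_0^Th(t,x_t,u_t)dt\Big].
\]
In the relaxed problem, $u_t$ is replaced by a probability $\mu_t$ on $A$, and the action applied at a jump is drawn from $\mu_t$. We write $V(t,x)$ for the value function of the relaxed problem.

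For a single probability, this relaxation is due to Kushner \cite{Ku}, and a maximum principle for it was studied by Ben Gherbal and Mezerdi \cite{BM}. Ma, Meng and Tang \cite{MMT} recently showed, for strict controls, that a nonconvex action set calls for a nonlocal jump term. Theirs is an increment of the conditional cost of the optimal control, and it is constructed under high smoothness and an invertibility condition on the jumps. For piecewise deterministic processes, the value function already appears in the principle of Dempster and Ye \cite{DY}.

Under Peng's $G$-expectation \cite{Pe}, Hu and Ji \cite{HJ} combined weak convergence with a minimax theorem to obtain a maximum principle under one worst-case measure. Li and Hu \cite{LH} treat coupled forward-backward systems. Both papers concern convex action sets, quasi-continuous controls and continuous paths. Relaxed controls were brought into the $G$-framework by Redjil and Choutri \cite{RC}. Gherbal, Redjil and Kebiri \cite{GRK} then stated a relaxed maximum principle with controlled jumps and a known L\'evy measure. Their conclusion is an inequality under the sublinear expectation, with a remainder term and a Hamiltonian that is linear in $f$. It is stated for $b=h=0$, and its derivation assumes that the decreasing part of the adjoint G-BSDE vanishes.

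We prove a relaxed maximum principle without these restrictions and without a remainder, and we allow the jump measure to be uncertain. The Hamiltonian of \cite{GRK} has to be changed (Example \ref{exlin}). Ours is
\begin{equation}\label{H}
\begin{split}
H^P_t(a)={}&h(t,x_{t-},a)+p^P_{t-}\cdot\big(b(t,x_{t-},a)+\gamma(t,x_{t-},a)\pi_t\big)\\
&+\int_\Gamma\big[V\big(t,x_{t-}+f(t,x_{t-},\theta,a)\big)-V(t,x_{t-})\big]\nu^P_t(d\theta),
\end{split}
\end{equation}
where $p^P$ solves a linear backward equation under $P$. Suppose that the data and their first derivatives in $x$ are bounded and continuous. Theorem \ref{main} shows that every optimal relaxed control $\mu^*$ minimizes $H^{P}$ asymptotically, along measures $P$ that approach the worst case. If the control is regular, which is a quasi-continuity property, then $\mu^*_t$ is carried by the minimizers of $H_t^{P^*}$ for a single worst-case measure $P^*$. Theorem \ref{near} is a quantitative version for near optimal controls. No ellipticity, invertibility of the jumps or differentiability of $V$ is needed. As in \cite{GRK}, and unlike \cite{HJ,LH,MMT}, the coefficient $\sigma$ is not controlled. We make no claim about the existence of optimal controls.

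There are two obstacles. First, one cannot pass to the limit from strict controls in $M^2_G$, because their value can exceed the relaxed value (Example \ref{exgap}). Second, for a measurable control the map $P\mapsto J^P$ need not be continuous or attain its supremum (Example \ref{exworst}), so the compactness argument of \cite{HJ} is unavailable. We show instead that the value does not change when $\cP$ is replaced by a suitable dominated subfamily. Compactness is then available on the side of the controls.

Section 2 sets up the strict and relaxed problems. Section 3 contains a chattering lemma and the reduction to a dominated family. The maximum principles and the examples are in Section 4.

\section{Formulation of the control problems}

\subsection{The noise and the strict problem}

Fix $T>0$, a compact subset $A$ of a Euclidean space and a compact metric space $\Gamma$. Let $\Sigma$ be a convex compact set of symmetric nonnegative $d\times d$ matrices. Let $\cN$ be a convex, weakly compact set of finite measures on $\Gamma$. All these sets are nonempty. Put $\Lambda=\max_{\nu\in\cN}\nu(\Gamma)$.

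The space $\Omega$ consists of the triples $(B,Q,N)$ of the following kind. The path $B$ is continuous in $\R^d$, the matrix-valued path $Q$ has all its difference quotients in $\Sigma$, and both start from $0$. The measure
\[
N=\sum_{i=1}^{j}\delta_{(\tau_i,\theta_i,z_i)},\qquad j\ge0,\quad 0<\tau_1<\dots<\tau_j\le T,
\]
has marks $(\theta_i,z_i)\in\Gamma\times[0,1]$. The mark $z_i$ will serve to draw the action at time $\tau_i$. We use the uniform topology for $B$ and $Q$, and the topology of the disjoint union over $j$ for $N$. Then $\Omega$ is Polish.

Predictability and stopping times refer to the canonical filtration $(\cF_t)$, and stopping times are bounded by $T$. Set $\pi_t=\lim_{l\to\infty}l(Q_t-Q_{t-1/l})$ when the limit exists, and let $\pi_t$ be a fixed element of $\Sigma$ otherwise. This process is predictable.

\begin{definition}
$\cP$ is the set of probabilities $P$ on $\Omega$ under which $B$ and $BB^\top-Q$ are martingales, and $N$ has compensator $\nu^P_t(d\theta)\,dz\,dt$ for a predictable $\cN$-valued process $\nu^P$. We write $\widehat\E=\sup_{P\in\cP}\E^P$.
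\end{definition}

Thus $Q=\langle B\rangle$, and $B$ is a $G$-Brownian motion with $G(S)=\frac12\max_{\pi\in\Sigma}\mathrm{tr}(S\pi)$. This is the G-L\'evy setting of \cite{HP,NN} with finite activity. If $\cN=\{\nu\}$, then $N$ is a Poisson measure under each $P$. The compensated equation of \cite{GRK} is then \eqref{sde} with $b-\int_\Gamma f\,d\nu$ in place of $b$.

We denote by $\Omega_{s,t}$ and $\cP_{s,t}$ the same objects on the interval $[s,t]$. Along a time grid $(t_k)$, taking increments identifies $\Omega$ with the product of the Borel spaces $\Omega_{t_k,t_{k+1}}$.

\begin{lemma}\label{family}
Each $\cP_{s,t}$ is convex and weakly compact. Given a grid, a probability belongs to $\cP$ if and only if, for each $k$, the conditional law given $\cF_{t_k}$ of the increments on $(t_k,t_{k+1}]$ lies almost surely in $\cP_{t_k,t_{k+1}}$.
\end{lemma}

\begin{proof}
The condition on $N$ is equivalent to the supermartingale property of
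\[
\int_0^t\!\!\int\psi\,dN-t\max_{\nu\in\cN}\int\psi\,d\nu\,dz
\]
for $\psi$ in a countable dense subset of $C(\Gamma\times[0,1])$ containing $1$. Indeed, $\psi=1$ makes the compensator absolutely continuous in time, and the Hahn--Banach theorem places its density in $\cN\otimes dz$. So $\cP$ is described by countably many martingale and supermartingale conditions. These are preserved by mixing, conditioning and pasting; compare \cite{NN}.

Uniformly in $P$, we have $\E^P|B_t-B_s|^4\le C|t-s|^2$, the path $Q$ lies in a compact set, and the number of atoms of $N$ is bounded in $L^2$. The probability that an atom occurs within time $\eta$ of a given instant, or of another atom, is at most $C\eta$. These bounds give tightness and allow the defining conditions to pass to weak limits.
\end{proof}

A \emph{strict control} is a predictable $A$-valued process. The coefficients $b$ and $f$ take values in $\R^n$, and $\sigma$ has columns $\sigma^1,\dots,\sigma^d\in\R^n$. Each $\gamma(t,x,a)$ is a linear map from symmetric matrices to $\R^n$. We assume throughout:

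\medskip
(A) The functions $b,\sigma,\gamma,f,h,g$ are bounded, continuous and differentiable in $x$. Their derivatives in $x$ are bounded and jointly continuous.

\medskip
\noindent For rates only, we also use:

\medskip
(L) These derivatives are Lipschitz in $x$, uniformly in the other variables.

\medskip
\noindent Constants $C$, including those implicit in $O(\cdot)$, never depend on the control or on $P$. We abbreviate $\beta(t,x,a)=b(t,x,a)+\gamma(t,x,a)\pi_t$.

\subsection{The relaxed problem}

Let $\Pr(A)$ be the set of probabilities on $A$, with the Wasserstein distance $W_1$. Let $\cK$ be the set of predictable $\Pr(A)$-valued processes.

\begin{definition}
A relaxed control is an $A$-valued map $\alpha_t(\omega,z)$, measurable for the product of the predictable $\sigma$-field and the Borel $\sigma$-field of $[0,1]$. Its law $\mu\in\cK$ is the image of Lebesgue measure under $z\mapsto\alpha_t(z)$. The set of relaxed controls is denoted by $\mathcal R$.
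\end{definition}

The image $N^\mu$ of $N$ under $(t,\theta,z)\mapsto(t,\theta,\alpha_t(z))$ has compensator $\nu_t^P(d\theta)\mu_t(da)dt$. It is the relaxed Poisson measure of \cite{Ku,BM,GRK}. Every element of $\cK$ is the law of a relaxed control, since there is a Borel map $F:\Pr(A)\times[0,1]\to A$ such that $F(m,\cdot)$ has law $m$. Strict controls are the relaxed controls that do not depend on the argument $z$.

\subsection{The relaxed state equation}

It is useful to control the drift and the jumps separately. For $m\in\cK$ and $\alpha\in\mathcal R$, let $x^{m,\alpha}$ start from $x_0$ and solve
\begin{equation}\label{rsde}
dx_t=\int_A\beta(t,x_t,a)m_t(da)dt+\sigma(t,x_t)dB_t+\int f(t,x_{t-},\theta,\alpha_t(z))N(dt,d\theta,dz).
\end{equation}
The associated random cost is
\[
\Psi(m,\alpha)=g(x^{m,\alpha}_T)+\int_0^T\!\!\int_Ah(t,x^{m,\alpha}_t,a)m_t(da)dt.
\]
The relaxed problem is the case in which $m$ is the law $\mu$ of $\alpha$. We set
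\[
x^\alpha=x^{\mu,\alpha},\quad J^P(\alpha)=\E^P\Psi(\mu,\alpha),\quad J(\alpha)=\sup_{P\in\cP}J^P(\alpha),\quad V_0=\inf_{\alpha\in\mathcal R}J(\alpha).
\]
The value $V(t,x)$ is defined in the same way on $\Omega_{t,T}$, so that $V_0=V(0,x_0)$ and $V(T,\cdot)=g$. A \emph{worst-case measure} for $\alpha$ is a $P\in\cP$ with $J^P(\alpha)=J(\alpha)$.

Equation \eqref{rsde} has a unique solution under each $P$. The following estimates come from It\^o's formula and the Burkholder--Davis--Gundy and Gronwall inequalities. For a stopping time $\tau$,
\begin{equation}\label{E1}
\E^P\Big[\sup_{\tau\le t\le(\tau+\delta)\wedge T}|x_t-x_\tau|^2\,\Big|\,\cF_\tau\Big]\le C\delta.
\end{equation}
Two solutions with the same controls, started from $x$ and $y$ at time $s$, satisfy
\begin{equation}\label{E2}
\E^P|x_t-y_t|^2\le e^{C(t-s)}|x-y|^2.
\end{equation}
If $\|m_t-\mu_t\|\le2\lambda$ in total variation for all $t$, then $\xi=x^{m,\alpha}-x^\alpha$ satisfies
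\begin{equation}\label{E3}
\E^P\Big[\sup_{t\ge\tau}|\xi_t|^4\,\Big|\,\cF_\tau\Big]\le C(|\xi_\tau|+\lambda)^4.
\end{equation}
In particular, $V$ is bounded and uniformly Lipschitz in $x$.

We need one version of the solution for all $P$. Let $x^{(j)}$ solve \eqref{rsde} with $\sigma(t,x_t)$ frozen at the left endpoints of the grid of step $2^{-j}T$. This equation is solved path by path. The usual estimate for the Euler scheme gives
\begin{equation}\label{euler}
\sup_{P\in\cP}\E^P\sup_t|x^{(j)}_t-x_t^{m,\alpha}|^2\longrightarrow0.
\end{equation}
We take the limit of a sufficiently fast subsequence, and $0$ where it does not exist. This process is progressively measurable and solves \eqref{rsde} under every $P\in\cP$.

\section{Approximation and stability results}

\subsection{Regular controls and a chattering lemma}

A map from $\Omega$ into a Polish space is \emph{quasi-continuous} if, after modification on a set that is null for all $P\in\cP$, it is continuous on closed sets $K$ with $\sup_PP(K^c)$ arbitrarily small. We use two standard facts; see \cite{DHP}. A limit of quasi-continuous maps, in probability uniformly in $P$, is quasi-continuous. If $X$ is real and quasi-continuous with $\widehat\E X^2<\infty$, then $P\mapsto\E^PX$ is continuous on $\cP$.

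\begin{definition}\label{regular}
A process $m\in\cK$ is regular if it is quasi-continuous as a map into $L^1([0,T];\Pr(A))$. A relaxed control $\alpha$ is regular if its law is regular and the list of actions $(\alpha_{\tau_i}(z_i))_i$ is quasi-continuous.
\end{definition}

A strict control $u\in M^2_G(0,T)$ is regular. Indeed, it is a limit of quasi-continuous step processes $u^j$, and
\[
\widehat\E\sum_i|u^j_{\tau_i}-u_{\tau_i}|\le\Lambda\,\widehat\E\int_0^T|u^j_t-u_t|dt.
\]
If $\Sigma$ and $\cN$ are singletons, then so is $\cP$, and every control is regular by Lusin's theorem.

\begin{lemma}\label{qc}
If $m$ and $\alpha$ are regular, then $x^{m,\alpha}_T$, $\Psi(m,\alpha)$ and the list $(x^{m,\alpha}_{\tau_i-},x^{m,\alpha}_{\tau_i})_i$ are quasi-continuous.
\end{lemma}

\begin{proof}
Encode a path by the list of its jumps at the times $\tau_i$ and by the continuous path left after removing them. The three quantities are continuous functions of this code, $N$ and $m$. By \eqref{euler}, it suffices to show that the code of $x^{(j)}$ is quasi-continuous.

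Choose a closed set $K$, with $\sup_PP(K^c)$ small, on which $m$ and the list of actions are continuous and the times $\tau_i$ stay away from the Euler grid. Let $\omega_l\to\omega$ in $K$. The corresponding codes are relatively compact, because the coefficients are bounded. Along a convergent subsequence, the paths converge at all times other than the $\tau_i(\omega)$, and their left limits at the atoms converge. The averages of $b$ and $\gamma$ against $m_t$ then converge in $L^1(dt)$, while $\pi(\omega_l)\to\pi(\omega)$ weakly-$*$ in $L^\infty$. So the limit solves the equation for $x^{(j)}(\omega)$. That solution is unique, which proves continuity on $K$.
\end{proof}

Call $m\in\cK$ \emph{simple} if it is carried by a fixed finite subset of $A$ and is constant on each interval $(s_i,s_{i+1}]$ of a deterministic grid, with weights that are continuous functions on $\Omega_{0,s_i}$. Simple processes form a convex set. They are regular, and the list $(m_{\tau_i})_i$ is quasi-continuous.

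For each fixed $P$, simple processes are dense in $\cK$ for convergence in $dt\otimes P$-measure. To see this, move the mass to a finite net of $A$, approximate the vector of weights in $L^2$ by step processes with continuous coefficients, and project on the simplex.

The following chattering lemma runs a separate clock for each level of the volatility. This is what makes it work for the $d\langle B\rangle$ term.

\begin{lemma}\label{chat}
For every simple $m$ there are strict controls $u^j$ such that, for each continuous function $\psi$ on $[0,T]\times\Sigma\times A$,
\[
\sup_{\omega\in\Omega}\Big|\int_0^T\psi(t,\pi_t,u^j_t)dt-\int_0^T\!\!\int_A\psi(t,\pi_t,a)m_t(da)dt\Big|\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Split $(0,T]\times\Sigma$ into $n_j$ Borel cells $D$ of diameter at most $1/j$, each lying over one time step of $m$. Put $c^D_t=\int_0^t1_D(s,\pi_s)ds$. When $(t,\pi_t)\in D$, let $u^j_t=F(m_t,\{jn_jc^D_t\})$, where braces denote the fractional part. Fix $\omega$ and use $c^D$ as the time variable. The time spent in $D$ with action $a$ then differs from $m(\{a\})c^D_T$ by at most $1/(jn_j)$, where $m$ is taken on the step below $D$. Sum over the cells and the finitely many actions, and use the uniform continuity of $\psi$.
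\end{proof}

\subsection{Approximation by discrete games}

We use the minimax theorem in the following form \cite{Fan}. Let $X$ be convex, and let $Y$ be convex and compact in a Hausdorff topological vector space. If $\Phi:X\times Y\to\R$ is affine in each variable and continuous in the second, then
\begin{equation}\label{fan}
\inf_X\max_Y\Phi=\max_Y\inf_X\Phi,\qquad\sup_X\min_Y\Phi=\min_Y\sup_X\Phi.
\end{equation}

Time discretization of stochastic games is classical \cite{FS}, and mixed strategies are known to replace the Isaacs condition \cite{BLQ,Si}. We give a direct argument for our setting. Let $0<t-s\le\delta\le1$, and start the state from $x$ at time $s$. For a bounded Lipschitz function $\varphi$, a relaxed control $\alpha$ on $\Omega_{s,t}$ and $P\in\cP_{s,t}$, put
\begin{gather*}
I(x,\varphi;\alpha,P)=\E^P\Big[\int_s^t\!\!\int_Ah(v,x_v,a)\mu_v(da)dv+\varphi(x_t)\Big],\\
\cT^+\varphi(x)=\inf_\alpha\sup_PI(x,\varphi;\alpha,P),\qquad\cT^-\varphi(x)=\sup_P\inf_\alpha I(x,\varphi;\alpha,P).
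\end{gather*}

\begin{lemma}\label{step}
If $\varphi$ is bounded and $L$-Lipschitz, and $\nabla\varphi$ is $(L/\varrho)$-Lipschitz, then
\[
0\le\cT^+\varphi-\cT^-\varphi\le C(1+L)(\delta^{3/2}+\delta^2/\varrho).
\]
If $\cN$ is a singleton, this remains true when the infimum in $\cT^+$ is restricted to strict controls.
\end{lemma}

\begin{proof}
Let $dy_v=\sigma(v,y_v)dB_v$ with $y_s=x$, and define
\begin{align*}
\ell(\mu,P)=\E^P\Big[&\varphi(y_t)+\int_s^t\!\!\int_A\big(h(v,x,a)+\nabla\varphi(y_t)\cdot\beta(v,x,a)\big)\mu_v(da)dv\\
&+\sum_i\int_A\big(\varphi(x+f(\tau_i,x,\theta_i,a))-\varphi(x)\big)\mu_{\tau_i}(da)\Big].
\end{align*}
We first show that
\begin{equation}\label{lin}
|I(x,\varphi;\alpha,P)-\ell(\mu,P)|\le C(1+L)(\delta^{3/2}+\delta^2/\varrho).
\end{equation}
By \eqref{E1}, freezing the state in $h$ costs $O(\delta^{3/2})$. Let $\bar x$ solve the state equation with the jump term deleted, and put $D=\int_s^t\int_A\beta(v,x,a)\mu_v(da)dv$. Then $|D|\le C\delta$ and $\E^P\sup_v|\bar x_v-y_v|^2\le C\delta^2$. Hence
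\begin{align*}
\bar x_t-y_t-D={}&\int_s^t\!\!\int_A\big(\beta(v,\bar x_v,a)-\beta(v,x,a)\big)\mu_v(da)dv\\
&+\int_s^t\big(\sigma(v,\bar x_v)-\sigma(v,y_v)\big)dB_v
\end{align*}
has $L^2$ norm $O(\delta^{3/2})$. Taylor's formula gives
\[
\E^P\varphi(\bar x_t)=\E^P[\varphi(y_t)+\nabla\varphi(y_t)\cdot D]+O(L\delta^{3/2}+L\delta^2/\varrho).
\]
The state equals $\bar x$ before the first jump time $\tau_1$, and a jump occurs with probability at most $\Lambda\delta$. Applying \eqref{E1} at $\tau_1$ and then the compensation formula, we find that $\E^P[\varphi(x_t)-\varphi(\bar x_t)]$ equals
\[
\E^P\!\int_s^{t\wedge\tau_1}\!\!\int_\Gamma\int_A\big(\varphi(\bar x_v+f(v,\bar x_v,\theta,a))-\varphi(\bar x_v)\big)\mu_v(da)\nu^P_v(d\theta)dv+O(L\delta^{3/2}).
\]
Replacing $\bar x_v$ by $x$ and $t\wedge\tau_1$ by $t$ costs $O(L\delta^{3/2})$ and produces the last term of $\ell$. This proves \eqref{lin}.

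The function $\ell$ is affine in each variable. For simple $\mu$ it is continuous in $P$, since $y_t$ is quasi-continuous by Lemma \ref{qc}. By \eqref{fan} and the density of simple processes under each $P$,
\[
\inf_{\mu\text{ simple}}\max_P\ell=\max_P\inf_{\mu\text{ simple}}\ell=\max_P\inf_{\mu\in\cK}\ell.
\]
Together with \eqref{lin}, this gives the first assertion.

If $\cN=\{\nu\}$, the sum in $\ell$ may be replaced by an integral against $\nu(d\theta)dv$. For simple $\mu$, Lemma \ref{chat} then gives strict controls with $\sup_P|\ell(\delta_{u^j},P)-\ell(\mu,P)|\to0$. This gives the second assertion.
\end{proof}

Now take a grid $0=t_0<\dots<t_K=T$ with steps at most $\delta\le1$ and with $K\le T/\delta+3$. Any two given times can be included in such a grid. Let $\cT_k^\pm$ be the operators of the step $[t_k,t_{k+1}]$, and set
\[
v^\pm_K=g,\qquad v_k^\pm=\cT^\pm_kv^\pm_{k+1}.
\]
The next proof compares the state with a nearby auxiliary state, in the spirit of control with a guide \cite{KS}.

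\begin{lemma}\label{scheme}
The functions $v^\pm_k$ are uniformly bounded and Lipschitz, and $\|v_k^+-v_k^-\|_\infty\le C\delta^{1/4}$. If $\cN$ is a singleton, this remains true when $\cT^+_k$ is defined with strict controls.
\end{lemma}

\begin{proof}
Boundedness is clear. Write $\varphi\sim_{L,c}\psi$ if
\[
|\varphi(x)-\psi(y)|\le L(|x-y|^2+c)^{1/2}\quad\text{for all }x,y.
\]
Using the same $(\alpha,P)$ from $x$ and from $y$, we get from \eqref{E2} and Jensen's inequality that
\begin{equation}\label{rel1}
\varphi\sim_{L,c}\psi\ \Longrightarrow\ \cT^\pm_k\varphi\sim_{L',c}\cT^\pm_k\psi,\qquad L'=Le^{C\delta}+C\delta.
\end{equation}
Let $\psi^\varrho$ be the convolution of $\psi$ with a standard symmetric mollifier supported in the ball of radius $\varrho$. The mollifier has mean zero, so Jensen's inequality also gives
\begin{equation}\label{rel2}
\varphi\sim_{L,c}\psi\ \Longrightarrow\ \varphi\sim_{L,c+\varrho^2}\psi^\varrho.
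\end{equation}
Define $w^\pm_K=g$ and $w^\pm_k=\cT^\pm_k[(w^\pm_{k+1})^\varrho]$. By \eqref{rel1} with $c=0$, all $v_k^\pm$ and $w_k^\pm$ are $C$-Lipschitz. By \eqref{rel1}, \eqref{rel2} and backward induction,
\[
\|v^\pm_k-w^\pm_k\|_\infty\le C\varrho\sqrt K.
\]
The gradient of $(w^\pm_{k+1})^\varrho$ is $(C/\varrho)$-Lipschitz. Mollification and the operators $\cT_k^\pm$ are nonexpansive in the supremum norm. Lemma \ref{step} therefore yields
\[
\|w_k^+-w_k^-\|_\infty\le CK(\delta^{3/2}+\delta^2/\varrho).
\]
It remains to choose $\varrho=\delta^{3/4}$.
\end{proof}

\subsection{Reduction to a dominated family}

For a stopping time $\tau$, put
\[
\Psi_\tau(m,\alpha)=V(\tau,x^{m,\alpha}_\tau)+\int_0^\tau\!\!\int_Ah(t,x_t^{m,\alpha},a)m_t(da)dt,\qquad J^P_\tau(\alpha)=\E^P\Psi_\tau(\mu,\alpha).
\]

\begin{theorem}\label{dom}
Under (A) the following statements hold.
\begin{enumerate}
\item $|V(s,x)-V(t,y)|\le C(|x-y|+|t-s|^{1/2})$.
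\item For every $\alpha\in\mathcal R$, stopping time $\tau$, $P\in\cP$ and $\eta>0$, there is $P'\in\cP$ that agrees with $P$ on $\cF_\tau$ and satisfies $J^{P'}(\alpha)\ge J^P_\tau(\alpha)-\eta$.
\item There is $R\in\cP$ such that the family $\cP_R=\{P\in\cP:P\ll R\}$ satisfies
\[
\sup_{P\in\cP_R}J^P_\tau(\alpha)\ge V_0
\]
for all $\alpha\in\mathcal R$ and all stopping times $\tau$. In particular, $\inf_\alpha\sup_{P\in\cP_R}J^P(\alpha)=V_0$.
\item If $\cN$ is a singleton, then $V_0$ is the infimum of $J$ over strict controls.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a grid as above, and suppose first that $\tau$ takes values in the grid. Write $v^\pm_\tau=v_k^\pm$ on $\{\tau=t_k\}$. Split $\R^n$ into Borel cells $O_j$, $j\ge1$, of diameter at most $\delta^2$. For each $k$ and $j$, choose a control $\alpha^{k,j}$ and a measure $P^{k,j}$ on the $k$-th step that are $\delta^2$-optimal at one point of $O_j$, for $\cT^+_kv^+_{k+1}$ and $\cT^-_kv^-_{k+1}$ respectively. By the Lipschitz bounds, for all $x\in O_j$,
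\begin{equation}\label{local}
\begin{split}
\sup_PI(x,v^+_{k+1};\alpha^{k,j},P)&\le v_k^+(x)+C\delta^2,\\
\inf_\alpha I(x,v^-_{k+1};\alpha,P^{k,j})&\ge v_k^-(x)-C\delta^2.
\end{split}
\end{equation}

Given $\alpha$, define a control $\alpha'$ step by step. On $(t_k,t_{k+1}]$ it equals $\alpha$ if $\tau>t_k$, and it equals $\alpha^{k,j}$ if $\tau\le t_k$ and $x^{\alpha'}_{t_k}\in O_j$. Given $P$ as well, define $P'$ by its transition kernels. On the $k$-th step it uses the kernel of $P$ if $\tau>t_k$, and it uses $P^{k,j}$ if $\tau\le t_k$ and $x^\alpha_{t_k}\in O_j$. Then $P'\in\cP$ by Lemma \ref{family}, and $P'=P$ on $\cF_\tau$.

Conditionally on $\cF_{t_k}$, a relaxed control is a relaxed control on the $k$-th step, and the state solves the equation of that step. We may therefore apply \eqref{local} conditionally on $\{\tau\le t_k\}$ and sum over $k$. With $Y=\int_0^\tau\int_Ah(t,x^\alpha_t,a)\mu_t(da)dt$, this gives, for every $P\in\cP$,
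\begin{equation}\label{strat}
\begin{split}
J^P(\alpha')&\le\E^P[Y+v^+_\tau(x^\alpha_\tau)]+C\delta,\\
J^{P'}(\alpha)&\ge\E^P[Y+v^-_\tau(x^\alpha_\tau)]-C\delta.
\end{split}
\end{equation}
The same construction works from any initial grid time. Starting at $t_k$ with $\tau=t_k$, we get $v^-_k-C\delta\le V(t_k,\cdot)\le v_k^++C\delta$. By Lemma \ref{scheme}, \eqref{strat} becomes
\begin{equation}\label{dpp}
J^P(\alpha')\le J^P_\tau(\alpha)+C\delta^{1/4},\qquad J^{P'}(\alpha)\ge J^P_\tau(\alpha)-C\delta^{1/4}.
\end{equation}

Start from $(s,x)$ with $\tau=t$, where $s<t$ both lie in the grid. By \eqref{E1}, $J^P_\tau(\alpha)=V(t,x)+O(\sqrt{t-s})$. Letting $\delta\to0$ in \eqref{dpp} proves statement 1.

A general stopping time can now be rounded up to the grid. By statement 1 and \eqref{E1}, this changes $J^P_\tau(\alpha)$ by $O(\sqrt\delta)$. So \eqref{dpp} holds for every $\tau$, and statement 2 follows.

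Let $R_\delta$ be the product over $k$ of the measures $\sum_j2^{-j}P^{k,j}$. It belongs to $\cP$ by Lemma \ref{family}, and it does not depend on $\alpha$. For $\tau=0$, each kernel of $P'$ is absolutely continuous with respect to the corresponding factor, so $P'\ll R_\delta$. Put $R=\sum_{l\ge1}2^{-l}R_{1/l}$. The second inequality of \eqref{dpp} gives $\sup_{P\in\cP_R}J^P(\alpha)\ge V_0$ for every $\alpha$. Applying this to $\alpha'$ in the first inequality, and letting $\delta\to0$, proves statement 3.

If $\cN$ is a singleton, Lemma \ref{scheme} allows us to choose the $\alpha^{k,j}$ strict. For $\tau=0$, the control $\alpha'$ is then strict and $J(\alpha')\le V_0+C\delta^{1/4}$. This proves statement 4.
\end{proof}

\begin{remark}\rm
The value $V_0$ is unchanged if the law $\mu$ must be a predictable functional of $(B,Q,N^\mu)$. Indeed, Lemma \ref{step} also holds with simple processes that ignore the marks $z_i$. To see this, let $\widetilde P\in\cP_{s,t}$ be obtained from $P$ by redrawing the $z_i$ independently and uniformly. Averaging over these marks shows that the infimum of $\ell(\cdot,P)$ over such processes equals $\inf_{\cK}\ell(\cdot,\widetilde P)$. The resulting control $\alpha'$ for $\tau=0$ has the required form. The results below therefore also cover controls that are optimal in this smaller class.
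\end{remark}

\section{Maximum principle for the relaxed problem}

We first compute the variation of the cost under a fixed measure. We then prove an inequality valid for every control, from which the principles for near optimal and optimal controls follow.

\subsection{The adjoint equation and the first variation}

Fix $\alpha\in\mathcal R$, with law $\mu$ and state $x=x^\alpha$, and fix $P\in\cP$. Put $\widetilde N^P=N-\nu^P_t(d\theta)dz\,dt$. In the usual $P$-augmentation of the filtration, the adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{aligned}
-dp_t={}&\Big\{\int_A\big(h_x+\beta_x^\top p_t\big)(t,x_t,a)\mu_t(da)+\sum_{i,j}\pi^{ij}_t\,\sigma^i_x(t,x_t)^\top q^j_t\\
&\quad+\int f_x(t,x_t,\theta,\alpha_t(z))^\top\big(p_t+r_t(\theta,z)\big)\nu^P_t(d\theta)dz\Big\}dt\\
&-q_t\,dB_t-\int r_t(\theta,z)\widetilde N^P(dt,d\theta,dz)-dM_t,\\
p_T={}&g_x(x_T).
\end{aligned}\right.
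\end{equation}
Here $q^j$ is the $j$-th column of $q$. The process $M$ is a square integrable martingale, null at $0$ and strongly orthogonal to all stochastic integrals with respect to $B$ and $\widetilde N^P$.

The driver is uniformly Lipschitz in $|p|+|q\pi_t^{1/2}|+\|r\|_{L^2(\nu^P_t\otimes dz)}$. The Kunita--Watanabe decomposition and the usual contraction argument in a general filtration \cite{EH} give a unique square integrable solution, with
\begin{equation}\label{apriori}
\E^P\Big[\sup_t|p_t|^2+\int_0^T\Big(|q_t\pi_t^{1/2}|^2+\int|r_t|^2d\nu^P_t\,dz\Big)dt\Big]\le C.
\end{equation}
Define $H^P$ by \eqref{H} with $p^P=p$. The failure of the minimum condition is measured by
\[
\Delta^P(\alpha)=\E^P\int_0^T\Big(\int_AH^P_t(a)\mu_t(da)-\min_{a\in A}H^P_t(a)\Big)dt\ \ge0.
\]

\begin{lemma}\label{var}
There is a bounded function $\varpi$ on $(0,1]$, depending only on the data, with $\varpi(\lambda)\ge\lambda$ and $\varpi(0+)=0$, that has the following property. If $m\in\cK$ and $\|m_t-\mu_t\|\le2\lambda$ for all $t$, then
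\[
\Big|\E^P\Psi(m,\alpha)-J^P(\alpha)-\E^P\!\int_0^T\!\!\int_A(h+p_t\cdot\beta)(t,x_t,a)(m_t-\mu_t)(da)dt\Big|\le\lambda\varpi(\lambda).
\]
Under (L) one can take $\varpi(\lambda)=C\lambda$.
\end{lemma}

\begin{proof}
With all coefficients evaluated along $x$, the process $\xi=x^{m,\alpha}-x$ satisfies
\begin{align*}
d\xi_t={}&\Big(\int_A\beta_x\xi_t\,d\mu_t+\int_A\beta\,d(m_t-\mu_t)+e^1_t\Big)dt\\
&+\sum_i(\sigma^i_x\xi_t+e^{2,i}_t)dB^i_t+\int(f_x\xi_{t-}+e^3_t)\,dN.
\end{align*}
Similarly,
\[
\Psi(m,\alpha)-\Psi(\mu,\alpha)=g_x\cdot\xi_T+e^4+\int_0^T\Big(\int_Ah_x\cdot\xi_t\,d\mu_t+\int_Ah\,d(m_t-\mu_t)+e^5_t\Big)dt.
\]
Let $\mathrm{osc}(y,\varrho)$ be the largest oscillation of the first derivatives of the data on the ball of radius $\varrho$ about $y$, over all values of the other variables. It is bounded, and it tends to $0$ with $\varrho$, locally uniformly in $y$. Each remainder is at most $C|\xi|(\lambda+\mathrm{osc}(x,|\xi|))$, evaluated at the relevant time. By \eqref{E1}, \eqref{E3} and H\"older's inequality, the $L^2$ norms of the remainders are $o(\lambda)$, uniformly in $m$, $\alpha$ and $P$. Under (L) they are $O(\lambda^2)$.

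Apply the product formula to $p\cdot\xi$. The local martingale terms have mean zero, by \eqref{apriori}, \eqref{E3} and the orthogonality of $M$. The terms in $\beta_x$, $\sigma_x$ and $f_x$ cancel against the driver of \eqref{adj}. By \eqref{apriori}, what remains is
\[
\E^P\Big[g_x\cdot\xi_T+\int_0^T\!\!\int_Ah_x\cdot\xi_t\,d\mu_t\,dt\Big]=\E^P\int_0^T\!\!\int_Ap_t\cdot\beta\,d(m_t-\mu_t)dt+o(\lambda),
\]
with the same uniformity and the same rate. The lemma follows.
\end{proof}

For $\kappa\in\cK$, put
\[
D^P(\kappa)=\E^P\int_0^T\!\!\int_AH^P_t(a)(\kappa_t-\mu_t)(da)dt.
\]
A measurable selection of a minimizer of $H^P_t$ shows that $\min_{\kappa\in\cK}D^P(\kappa)=-\Delta^P(\alpha)$. For $0<s\le1$, consider the random variable
\begin{align*}
\Theta_s(\kappa)={}&\frac{\Psi(\mu+s(\kappa-\mu),\alpha)-\Psi(\mu,\alpha)}{s}\\
&+\sum_i\Big(\int_AV\big(\tau_i,x_{\tau_i-}+f(\tau_i,x_{\tau_i-},\theta_i,a)\big)\kappa_{\tau_i}(da)-V(\tau_i,x_{\tau_i})\Big).
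\end{align*}
It does not depend on $P$. Lemma \ref{var} and the compensation formula give
\begin{equation}\label{rep}
|D^P(\kappa)-\E^P\Theta_s(\kappa)|\le\varpi(s)\qquad\text{for all }P\in\cP.
\end{equation}
In particular, $D^P(\kappa)$ is affine in $P$.

\subsection{The principle for near optimal controls}

\begin{theorem}\label{near}
Assume (A). For every $\alpha\in\mathcal R$ and $\lambda\in(0,1]$ there is $P\in\cP$ such that
\begin{equation}\label{key}
\big(J(\alpha)-J^P(\alpha)\big)+\lambda\Delta^P(\alpha)\le J(\alpha)-V_0+C\lambda\varpi(\lambda).
\end{equation}
In particular, if (L) holds and $J(\alpha)\le V_0+\varepsilon$ with $0<\varepsilon\le1$, then some $P\in\cP$ satisfies
\[
J(\alpha)-J^P(\alpha)\le C\varepsilon,\qquad\Delta^P(\alpha)\le C\sqrt\varepsilon.
\]
\end{theorem}

\begin{proof}
The second assertion is \eqref{key} with $\lambda=\sqrt\varepsilon$, since both terms on the left are nonnegative. To prove \eqref{key}, we change the control on a fraction $\lambda$ of the marks, and we stop at the first jump that carries such a mark.

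\emph{Step 1: the perturbation.} By (A), \eqref{E1}, \eqref{apriori} and the Lipschitz property of $V$, there is $\vartheta>0$ such that
\begin{equation}\label{theta}
\sup_{P\in\cP}\E^P\int_0^T\sup_{|a-a'|\le\vartheta}|H^P_t(a)-H^P_t(a')|\,dt\le\lambda.
\end{equation}
Split $A$ into finitely many Borel sets $A_l$ of diameter at most $\vartheta$. When $\alpha_t(z)\in A_l$, put
\[
\zeta_t(z)=\frac1{\mu_t(A_l)}\int_0^z1_{A_l}(\alpha_t(z'))dz',
\]
with $0/0=1$. Under Lebesgue measure, $\zeta_t$ is uniform and independent of the index $l$. Hence the set $Z_t=\{z:\zeta_t(z)\le\lambda\}$ has measure $\lambda$. Moreover, the conditional law $\mu'_t$ of $\alpha_t$ given $Z_t$ satisfies $\mu'_t(A_l)=\mu_t(A_l)$ for all $l$.

For $\kappa\in\cK$, let $\alpha^\kappa_t(z)=F(\kappa_t,\zeta_t(z)/\lambda)$ if $z\in Z_t$, and $\alpha^\kappa_t(z)=\alpha_t(z)$ otherwise. This is a relaxed control with law
\[
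\mu^\kappa=\mu+\lambda(\kappa-\mu').
\]
Let $\tau$ be the first $\tau_i$ with $z_i\in Z_{\tau_i}$, or $T$ if there is none, and put $S=\{\tau<T\}$. Note that $\tau$ does not depend on $\kappa$, and that there is almost surely no atom at time $T$. For every nonnegative predictable $Y$ and every $P\in\cP$,
\begin{equation}\label{rare}
\E^P[1_SY_\tau]\le\lambda\Lambda\,\E^P\int_0^TY_t\,dt.
\end{equation}

Suppose that $\|m_t-\mu_t\|\le2s$ for all $t$, and let $\xi=x^{m,\alpha}-x$. Then $|\xi_\tau|\le C|\xi_{\tau-}|$. Apply \eqref{E3} at $\tau$, and then \eqref{rare} with $Y_t=s+\sup_{v<t}|\xi_v|$. This gives the first of the two bounds
\begin{equation}\label{small}
\E^P\Big[1_S\Big(s+\sup_t|\xi_t|\Big)\Big]\le C\lambda s,\qquad\E^P\big[1_S|N|\big]\le C\lambda,
\end{equation}
where $|N|$ is the total number of atoms. For the second, take $Y_t$ equal to $1+\Lambda T$ plus the number of atoms strictly before $t$.

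\emph{Step 2: expansion of the stopped cost.} Let $\hat x=x^{\mu^\kappa,\alpha}$. Outside $S$ we have $\Psi_\tau=\Psi$. On $S$, replacing $\mu$ by $\mu^\kappa$ changes each of $\Psi_\tau(\cdot,\alpha)$ and $\Psi(\cdot,\alpha)$ by at most $C(\lambda+\sup_t|\hat x_t-x_t|)$. By \eqref{small} and Lemma \ref{var},
\begin{equation}\label{part1}
\begin{split}
&\E^P\Psi_\tau(\mu^\kappa,\alpha)-J^P_\tau(\alpha)\\
&\qquad=\lambda\,\E^P\!\int_0^T\!\!\int_A(h+p_t\cdot\beta)(t,x_t,a)(\kappa_t-\mu_t')(da)dt+O(\lambda\varpi(\lambda)).
\end{split}
\end{equation}
The state of $\alpha^\kappa$ equals $\hat x$ on $[0,\tau)$. At time $\tau$ the two differ only through the action used for the jump. By the compensation formula,
\begin{equation}\label{part2}
\begin{split}
&J^P_\tau(\alpha^\kappa)-\E^P\Psi_\tau(\mu^\kappa,\alpha)\\
&\qquad=\lambda\,\E^P\!\int_0^\tau\!\!\int_\Gamma\int_AV\big(t,\hat x_t+f(t,\hat x_t,\theta,a)\big)(\kappa_t-\mu'_t)(da)\nu^P_t(d\theta)dt.
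\end{split}
\end{equation}
In \eqref{part2} we may replace $\hat x$ by $x$ and $\tau$ by $T$ at a cost $O(\lambda^2)$, by \eqref{E3} and the bound $P(S)\le C\lambda$. The main terms of \eqref{part1} and \eqref{part2} then add up to $\lambda\,\E^P\int_0^T\int_AH_t^P\,d(\kappa_t-\mu'_t)dt$. By \eqref{theta}, replacing $\mu'$ by $\mu$ costs at most $\lambda^2$. Thus, for all $\kappa$ and $P$,
\begin{equation}\label{exp}
J^P_\tau(\alpha^\kappa)\le J^P_\tau(\alpha)+\lambda D^P(\kappa)+C\lambda\varpi(\lambda).
\end{equation}

\emph{Step 3: minimax on the dominated family.} Apply statement 3 of Theorem \ref{dom} to $\alpha^\kappa$. With \eqref{exp}, it gives
\[
\inf_{\kappa\in\cK}\ \sup_{P\in\cP_R}\big(J^P_\tau(\alpha)+\lambda D^P(\kappa)\big)\ge V_0-C\lambda\varpi(\lambda).
\]
Restrict $dt\otimes R$ to the predictable $\sigma$-field, and identify elements of $\cK$ that agree almost everywhere. Then $\cK$ is the set of Young measures with values in the compact set $A$. It is convex and weakly-$*$ compact in the dual of $L^1(dt\otimes R;C(A))$; see \cite{CRV}.

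For $P\in\cP_R$, multiply a predictable version of $H^P$ by the density of $dt\otimes P$ with respect to $dt\otimes R$ on the predictable $\sigma$-field. The product belongs to $L^1(dt\otimes R;C(A))$. So $D^P$ is well defined, affine and continuous on $\cK$. By \eqref{rep}, the function $J^P_\tau(\alpha)+\lambda D^P(\kappa)$ is affine in $P$ on the convex set $\cP_R$. Hence \eqref{fan} yields $P\in\cP_R$ with
\begin{equation}\label{mm}
J^P_\tau(\alpha)-\lambda\Delta^P(\alpha)\ge V_0-C\lambda\varpi(\lambda)-\lambda^2.
\end{equation}

\emph{Step 4: removal of the stopping time.} By statement 2 of Theorem \ref{dom}, there is $P'\in\cP$ that agrees with $P$ on $\cF_\tau$ and satisfies $J^{P'}(\alpha)\ge J^P_\tau(\alpha)-\lambda^2$. The variable $1_{S^c}\Theta_s(\kappa)$ is $\cF_\tau$-measurable, because $\tau=T$ on $S^c$. By \eqref{small}, the expectation of $1_S|\Theta_s(\kappa)|$ is at most $C\lambda$ under both measures. Letting $s\to0$ in \eqref{rep}, we obtain $|D^{P'}(\kappa)-D^P(\kappa)|\le C\lambda$ for all $\kappa$. Hence $\Delta^{P'}(\alpha)\le\Delta^P(\alpha)+C\lambda$, and \eqref{mm} gives
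\[
J^{P'}(\alpha)-\lambda\Delta^{P'}(\alpha)\ge V_0-C\lambda\varpi(\lambda).
\]
This is \eqref{key} for $P'$.
\end{proof}

\subsection{The principle for optimal relaxed controls}

We come to the main result.

\begin{theorem}[Relaxed maximum principle]\label{main}
Assume (A). Let $\alpha^*$ minimize $J$ over $\mathcal R$, and let $\mu^*$ be its law. Let $H^P$ be given by \eqref{H} and \eqref{adj} along $\alpha^*$.
\begin{enumerate}
\item There are $P_j\in\cP$ such that $J^{P_j}(\alpha^*)\to J(\alpha^*)$, $\Delta^{P_j}(\alpha^*)\to0$ and, for almost every $t$,
\[
\lim_{j\to\infty}\E^{P_j}\Big[\int_AH^{P_j}_t(a)\mu^*_t(da)-\min_{a\in A}H_t^{P_j}(a)\Big]=0.
\]
\item If $\alpha^*$ is regular, there is a worst-case measure $P^*$ for $\alpha^*$ such that
\[
\mu_t^*\Big(\Big\{a\in A:\ H^{P^*}_t(a)=\min_AH_t^{P^*}\Big\}\Big)=1\qquad dt\otimes P^*\text{-a.e.}
\]
\end{enumerate}
\end{theorem}

If $f$ does not depend on the control, the term containing $V$ is constant in $a$ and drops out of both conditions. The second statement needs a stability property with respect to the measure.

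\subsubsection{Stability with respect to the measure}

\begin{lemma}\label{lsc}
If $\alpha$ is regular, then $P\mapsto J^P(\alpha)$ is continuous and $P\mapsto\Delta^P(\alpha)$ is lower semicontinuous on $\cP$.
\end{lemma}

\begin{proof}
The first assertion follows from Lemma \ref{qc}. Let $\kappa$ be simple. Then $\mu+s(\kappa-\mu)$ is regular. By Lemma \ref{qc} and the continuity of $V$, the variable $\Theta_s(\kappa)$ is quasi-continuous. It is bounded by $C(1/s+|N|)$, so its expectation is continuous in $P$. By \eqref{rep}, $P\mapsto D^P(\kappa)$ is a uniform limit of continuous functions. Since simple processes are dense under each $P$,
\[
\Delta^P(\alpha)=\sup_{\kappa\text{ simple}}\big(-D^P(\kappa)\big).
\]
A supremum of continuous functions is lower semicontinuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $\lambda_j\to0$ with $\sum_j\varpi(\lambda_j)<\infty$, and let $P_j$ be given by Theorem \ref{near}. Since $J(\alpha^*)=V_0$, we have $J^{P_j}(\alpha^*)\to J(\alpha^*)$ and $\sum_j\Delta^{P_j}(\alpha^*)<\infty$. Tonelli's theorem gives the convergence for almost every $t$.

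If $\alpha^*$ is regular, let $P^*$ be a limit point of $(P_j)$ in the compact set $\cP$. Lemma \ref{lsc} gives $J^{P^*}(\alpha^*)=J(\alpha^*)$ and $\Delta^{P^*}(\alpha^*)=0$. The last equality is the pointwise condition.
\end{proof}

\begin{corollary}[Strict controls]
Assume (A), let $\cN$ be a singleton, and let $u^*$ minimize $J$ over all predictable strict controls. Then Theorem \ref{main} applies with $\mu^*=\delta_{u^*}$. In particular, if $u^*$ is regular, there is a worst-case measure $P^*$ such that $H^{P^*}_t(u^*_t)=\min_AH^{P^*}_t$ holds $dt\otimes P^*$-a.e.
\end{corollary}

\begin{proof}
By statement 4 of Theorem \ref{dom}, $u^*$ is optimal in $\mathcal R$.
\end{proof}

\subsection{Examples}

In all the examples $d=1$, $\sigma=0$ and $x_0=0$, and costs that are not mentioned are zero. Unbounded formulas are cut off smoothly outside a neighbourhood of the reachable states, so that (A) and (L) hold. When jumps are present, $N$ is a Poisson process of rate one.

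\begin{example}[A Hamiltonian linear in $f$ fails]\label{exlin}\rm
Take $\Sigma=\{1\}$ and $A=\{1,-2\}$. Let $\chi$ be smooth, equal to $1$ near $0$ and supported in $(-\frac12,\frac12)$. With $\widetilde N_t=N_t-t$, consider
\[
dy_t=u_t\,\chi(w_{t-}+t)\,d\widetilde N_t,\qquad dw_t=d\widetilde N_t,\qquad g(y,w)=y^2.
\]
Here $y$ is a bounded martingale that stops at the first jump, and
\[
J(\alpha)=\E\int_0^{T\wedge\tau_1}\!\!\int_Aa^2\mu_t(da)dt.
\]
So $u\equiv1$ is optimal among relaxed controls. Since $f_x=0$ along the path, the adjoint processes are $p_t=(2y_t,0)$ and $r_t=(2\cdot1_{t\le\tau_1},0)$. In the compensated notation of \cite{GRK} we have $b=h=0$, the remainder term there vanishes, and the Hamiltonian there is $r_t\cdot f$. But
\[
\E\big[r_t\cdot\big(f(t,x_{t-},-2)-f(t,x_{t-},1)\big)\big]=-6e^{-t}<0.
\]
\end{example}

\begin{example}[The cost of the optimal control cannot replace $V$]\rm
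Take $T=2$, $\Sigma=[1,3]$ and $A=\{0,1\}$. Let $\chi\not\equiv0$ be continuous, $[0,1]$-valued and supported in $[0,1]$. Let $c\ge0$ be continuous, supported in $[1,2]$, with integral one. Consider
\[
dx_t=c(t)(\pi_t-2)dt+u_t\,\chi(t)(1-x_{t-})dN_t,\qquad g(x)=-x^2.
\]
For every control $x_1\in[0,1]$, and the volatility $\pi=2-x_1$ on $(1,2]$ gives $x_2=0$. Thus $J\equiv0$, and the regular control $u\equiv0$ is optimal. Under any of its worst-case measures, $x_2=0$ and $p=0$.

Now use the action $1$ at a jump at time $t<1$, and afterwards keep both the control and the measure. The cost drops from $0$ to $-\chi(t)^2$. So the nonlocal condition of \cite{MMT}, which is designed for a single probability, fails here under every worst-case measure. The condition with \eqref{H} holds, because $V=0$ on $[0,1]^2$.
\end{example}

\begin{example}[No worst-case measure]\label{exworst}\rm
Take $T=1$, $\Sigma=[1,3]$, $A=[-1,1]$ and
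\[
dx_t=(u_t+\pi_t-2)dt,\qquad h(x)=-x^2.
\]
On a grid of step $\delta$, choose $\pi=1$ on $(t_k,t_{k+1}]$ if $x_{t_k}\ge0$, and $\pi=3$ otherwise. This keeps $|x|\le2\delta$ whatever the control. Hence $J\equiv0$ and every control is optimal. Let $u_t=1$ if $\pi_t\ge2$, and $u_t=-1$ otherwise. Then $|dx_t/dt|\ge1$ almost everywhere, so $J^P(u)<0$ for every $P$. The regularity assumption in statement 2 of Theorem \ref{main} therefore cannot be dropped.
\end{example}

\begin{example}[A gap for strict controls in $M^2_G$]\label{exgap}\rm
Take $T=1$, $\Sigma=[1,3]$, $A=\{-1,1\}$ and
\[
dx_t=u_t(\pi_t-2)dt,\qquad g(x)=x.
\]
The uniform law on $A$ gives cost $0$ under every $P$, and $\pi\equiv2$ gives cost $0$ for every control. So $V_0=0$. Let $u\in M^2_G(0,1)$ be strict, and take step processes $u^j$ with $\eta_j=\widehat\E\int_0^1|u_t-u_t^j|dt\to0$. By Lemma \ref{family}, some $P_j\in\cP$ has $\pi=2+\mathrm{sign}\,u^j$. Then $J^{P_j}(u)\ge1-2\eta_j$, so $J(u)=1$. Thus the strict and relaxed values can differ when strict controls must lie in $M^2_G$, as in \cite[Section 2.1]{GRK}.
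\end{example}

\begin{example}[The order $\sqrt\varepsilon$ is sharp]\rm
Take $T=1$, $A=[-1,1]$, $dx_t=u_t\,dt$ and $g(x)=x^2$. The control $u\equiv\sqrt\varepsilon$ has $J(u)-V_0=\varepsilon$ and $p\equiv2\sqrt\varepsilon$. Hence $\Delta^P(u)=2\sqrt\varepsilon\,(1+\sqrt\varepsilon)$ for every $P$.
\end{example}

\end{document}
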